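# Byzantine Tolerance of Nearest Neighbor Averaging in Stochastic Gradient Descent without Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serverless stochastic gradient descent (SGD) is attractive when workers differ in speed, since no worker has to wait for another. Jin, He and Dai proposed to protect it against $p$ Byzantine workers out of $N$ by averaging the $N-p$ models closest to one's own. Later analyses showed that this filter tolerates a constant fraction of attackers when the computation proceeds in rounds. In this work, it is asked how much tolerance remains without rounds. For losses with condition number $\kappa>3$ and an arbitrary update order, the breakdown point is exactly $p/N=1/\kappa$. A barrier of the same order holds for every filter that removes distant outliers and averages the rest. For Poisson clocks whose rates differ by a factor of at most $\tau$, the breakdown point is $\Theta(1/\kappa+1/\tau)$, and it is at least $1/8$ for equal rates. Finally, under Poisson clocks, an arbitrary number of attackers is tolerated if and only if $\kappa\le 1+\sqrt2$.

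## I. Introduction

Learning tasks are increasingly shared among devices that differ widely in computing power. It is then natural to give up both the central server and the common clock. Each worker stores a model, reads the models of the others whenever it is ready, and updates its own. Some workers may be Byzantine, so what is read has to be filtered.

In [1], the worker averages the $N-p$ models closest to its own. This filter is now called nearest neighbor averaging (NNA). It was proposed for Poisson clocks and for any $p<N$. However, the analysis in [1] assumes that every accepted model is a perturbation of the worker's own with bounded second moment. This leaves open whether attackers can make the acceptance radius itself grow.

Guarantees against unrestricted attacks came later. A variant of NNA tolerates $p/N\le 1/11$, or nearly $1/5$ with repeated averaging [2], and NNA itself tolerates $p/N<1/9$ [3]. These conditions are only sufficient. They also require that all the models in an average belong to the same round, so that fast workers wait for slow ones.

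This work determines the cost of not waiting. If $p$ honest workers fall behind, the fast workers discard their models, and the attackers take the vacant places. The attackers then push the fast workers farther from the slow ones, which widens the acceptance radius again. Three scenarios are considered.

1. **Arbitrary order.** For $\kappa>3$, the breakdown point is exactly $1/\kappa$, compared with $(\kappa+1)/(5\kappa-3)$ in rounds. Hence one attacker causes divergence once $\kappa>N\ge3$. A barrier of order $1/\kappa$ also holds for minimum diameter averaging, Multi-Krum and FABA.
2. **Poisson clocks.** The breakdown point is of order $1/\kappa+1/\tau$. For the equal rates of [1], $p/N\le1/8$ is tolerated for every $\kappa$.
3. **Any number of attackers.** Under Poisson clocks, NNA tolerates all $p<N$ exactly when $\kappa\le1+\sqrt2$.

Notation is fixed in Section II and the model in Section III. Section IV proves the results, and Section V evaluates them for the network of [1]. Earlier work is compared in Section VI, and Section VII concludes.

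## II. Preliminaries and Notations

The risk $F:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex and $L$-smooth (i.e., $\nabla F$ is $L$-Lipschitz), and $\kappa=L/\lambda$. Its minimizer is taken to be $0$, with $F(0)=0$. The step size is a constant $0<\eta\le 2/(\lambda+L)$. Let
$$G(w)=w-\eta\nabla F(w),\qquad \gamma=1-\eta\lambda .$$
Thus $\gamma\ge(\kappa-1)/(\kappa+1)$, with equality for the largest step size.

Two standard facts are used [4], [5].

- The map $G$ is $\gamma$-Lipschitz.
- Let $\psi$ be $\alpha$-strongly convex and $\gamma$-smooth. Its conjugate $\psi^*$ is $1/\gamma$-strongly convex, and $\nabla\psi$ is a bijection whose inverse $\nabla\psi^*$ is $1/\alpha$-Lipschitz.

In addition, convexity of the square gives, for $0\le\beta<1$,
$$(\beta u+v)^2\le\beta u^2+\frac{v^2}{1-\beta}.\tag{1}$$

## III. Problem Formulation

There are $p\ge1$ Byzantine workers and $h=N-p\ge2$ honest workers, and $\varepsilon=p/h$. The honest models are $w_1,\dots,w_h$, with mean $m$. Let
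$$R=\max_i\|w_i\|,\qquad Q=\frac1h\sum_i\|w_i\|^2,\qquad S=\sum_i\|w_i-m\|^2 .$$
A subscript $t$ on these quantities denotes their value after $t$ honest updates.

> **Algorithm 1: SGD with nearest neighbor averaging [1]**
>
> Whenever honest worker $i$ is activated:
> 1. It reads the current models of all the other workers.
> 2. It computes the mean $y_i$ of $w_i$ and the $h-1$ received models closest to $w_i$.
> 3. It sets $w_i\leftarrow G(y_i)-\eta\xi$.

The gradient error $\xi$ is only required to satisfy $\|\xi\|\le\sigma$. It therefore covers bounded sampling noise as well as bounded differences between local datasets. The algorithm in [1] also rescales the model to unit length. That step is not part of the analysis in [1] and is omitted here.

The attackers know the past and may answer each request arbitrarily. They *abstain* by all sending the same sufficiently distant point, in which case $y_i=m$. Three timing models are considered.

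- **Fair order.** Workers are activated one at a time, each infinitely often. An *epoch* ends when every honest worker has been activated since the end of the previous epoch.
- **Poisson clocks.** The honest workers have independent Poisson clocks. The next active worker is $i$ with probability $\pi_i>0$, independently of the past. The rate ratio is $\tau=\pi_{\max}/\pi_{\min}$. In [1], $\tau=1$.
- **Rounds.** All honest workers update simultaneously.

**Definition 1.** The pair $(N,p)$ is *tolerated* if there is a constant $C$ such that $\limsup_t\mathbb E Q_t\le C\sigma^2$ for every dimension, risk, initialization and attack. The *breakdown point* is the supremum of all $\alpha\le1$ such that every pair with $p/N<\alpha$ is tolerated for a suitable step size.

All the attacks below use the *test problem* $F(w)=\lambda\|w\|^2/2$, with $\xi=0$ unless stated otherwise. The update is then $w_i\leftarrow\gamma y_i$. An unused coordinate of curvature $L$ can be appended to make the condition number exactly $\kappa$.

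The first attack also applies when step 2 is replaced by another filter.

**Definition 2.** A filter is *$K$-rejecting* if it has the following property for inputs on a line. Suppose that $h$ inputs, including the worker's own, lie in a segment of length $s$. Suppose that the other $p$ coincide at a point whose distance from the segment exceeds $Ks$. Then the output is the mean of the $h$ inputs.

NNA is $1$-rejecting. For $p\le h/2$ there are further examples, in which $g$ denotes the distance from the outliers to the segment.

- Minimum diameter averaging [6] averages the $h$ inputs of smallest diameter. It is $1$-rejecting, since every other $h$-subset has diameter at least $g$.
- Multi-Krum [7], when set to keep $h\ge3$ inputs, keeps those with the smallest sum of squared distances to their $h-2$ nearest neighbors. It is $\sqrt2$-rejecting. The sum is at most $(h-2)s^2$ in the segment and at least $(h-p-1)g^2\ge(h-2)g^2/2$ for an outlier.
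- FABA [8] removes the input farthest from the current mean $p$ times. It is $3$-rejecting, since that mean is always at distance at least $2g/3>(g+s)/2$ from the outliers.

## IV. Tolerance Analysis

The convergence results rest on the following bounds.

**Lemma 1.** Fix the honest models. For each $i$, let $y_i$ be any possible output of NNA at worker $i$, and let $J_i$ be the set of honest workers that it discards. Then $|J_i|\le p$, and:

(a) $\|y_i\|\le(1+2\varepsilon)R$.

(b) $\|y_i-m\|\le\frac2h\sum_{j\in J_i}\|w_j-w_i\|$.

(c) If $p<h$, then $\sum_i\|y_i-m\|^2\le a^2S$, where $a=\sqrt\varepsilon\,(1+\sqrt{1+8\varepsilon})$.

(d) $\sum_i\|y_i\|^2\le\Lambda^2\sum_i\|w_i\|^2$, where $\Lambda=1+\sqrt{2-2/h}$.

*Proof.* Exactly $|J_i|\le p$ Byzantine models are accepted. Each is at least as close to $w_i$ as any discarded model, so its norm is at most $3R$. This gives (a). It also gives (b), since
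$$h(y_i-m)=\sum_{z\text{ accepted, Byzantine}}(z-w_i)-\sum_{j\in J_i}(w_j-w_i).$$

For (c), let $u_j=\|w_j-m\|$, and let $P$ index the $p$ largest $u_j$. By (b), $\|y_i-m\|\le(\Gamma u)_i$, where $\Gamma=2\varepsilon I+\frac2h\mathbf 1\mathbf 1_P^{\top}$. On the plane spanned by the normalized indicators of $P$ and of its complement, $\Gamma$ acts as
$$\begin{pmatrix}4\varepsilon&0\\2\sqrt{\varepsilon(1-\varepsilon)}&2\varepsilon\end{pmatrix}.$$
The singular values of this matrix are $\sqrt{\varepsilon+8\varepsilon^2}\pm\sqrt\varepsilon$. On the orthogonal complement, $\Gamma=2\varepsilon I$. Hence $\|\Gamma\|=a$, which proves (c).

For (d), the accepted models are the $h$ closest to $w_i$, so $\|y_i-w_i\|\le\frac1h\sum_{j\ne i}\|w_j-w_i\|$. By the Cauchy–Schwarz inequality,
$$\sum_i\|y_i-w_i\|^2\le\frac{h-1}{h^2}\sum_{i,j}\|w_j-w_i\|^2=\Big(2-\frac2h\Big)S .$$
Since $S\le\sum_i\|w_i\|^2$, the triangle inequality gives (d). ∎

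### A. Scenario 1: the order is arbitrary

The next lemma shows how far the other workers can be moved while $p$ honest workers are idle.

**Lemma 2.** Consider the scalar test problem with a $K$-rejecting filter and $p<h$. Let
$$T(u)=\gamma\big(u+\varepsilon(u+1)/K\big),$$
and let $\rho>0$ satisfy $T(\rho)>\rho$. Suppose that $p$ honest workers are at $-1$. Suppose that the others have minimum $\ell$ and are at most $M$, where
$$0<M\le\rho,\qquad K(M-\ell)<\ell+1.\tag{2}$$
Then the attackers can bring all these other workers to $\rho$ in finitely many activations, none of which involves the first $p$.

*Proof.* The affine function $T(u)-u$ is positive at $-1$ and at $\rho$. Since $\ell>-1$, we can fix $\delta>0$ such that $K\delta<\ell+1$ and $T(u)>u+\delta$ on $[-1,\rho]$.

Suppose that $\ell<\rho$. Put $b=\min\{\ell+\delta,\rho\}$ and replace $M$ by $\max\{M,b\}$, which preserves (2). Activate a worker at $\ell$, and let all the attackers send the same value
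$$z\in\big[\ell,\ \ell+(\ell+1)/K\big).$$
By Definition 2, the filter averages all the inputs except the $p$ at $-1$.

The new model is continuous in $z$. At $z=\ell$ it is at most $\gamma M\le M$. Its limit at the right endpoint is at least $T(\ell)>b$. Hence some $z$ places it in $[b,M]$.

The minimum has not decreased, so (2) and $K\delta<\ell+1$ still hold, and the step can be repeated. Within $h-p$ steps the minimum rises by at least $\delta$ or reaches $\rho$. ∎

**Theorem 1.** Let $\beta_1=\gamma(1+2\varepsilon)$.

(i) If $\beta_1<1$, then under every fair order and attack, Algorithm 1 satisfies
$$R\le\beta_1^kR_0+\frac{\eta\sigma}{1-\beta_1}$$
at all times after $k$ epochs.

(ii) If $\beta_1>1$ and $p\le N/3$, then for every $1$-rejecting filter there are an initialization, a periodic fair order and an attack under which $R_t\to\infty$ geometrically, with $d=1$ and $\sigma=0$.

(iii) If $\gamma(1+\varepsilon/K)\ge1$ and $p<h$, then for every $K$-rejecting filter and every $\sigma>0$ there are a fair order, gradient errors and an attack under which $\limsup_tR_t=\infty$.

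*Proof.* (i) Let $R_*=\eta\sigma/(1-\beta_1)$, and suppose that $R\le R_*+u$ with $u\ge0$. By Lemma 1(a), an updated model has norm at most $\beta_1R+\eta\sigma\le R_*+\beta_1u$. The bound on $R$ therefore persists, and after one epoch it holds with $\beta_1u$ in place of $u$.

(ii) With $K=1$ we have $T(1)=\beta_1>1$, so there is $\rho>1$ with $T(\rho)>\rho$. Split the honest workers into groups $A$, $B$, $C$ of sizes $p$, $p$, $h-2p$. Start with $A$ at $1/\rho$ and $B\cup C$ at $-1$. Let $c=(1/\rho-1)/2<0$ be the midpoint between $A$ and $B$.

First, if $C$ is nonempty, activate its workers cyclically while the attackers abstain. The equation $x=\gamma\big(2\varepsilon c+(1-2\varepsilon)x\big)$ has the solution
$$x=\frac{2\gamma\varepsilon}{1-\gamma+2\gamma\varepsilon}\,c\in(c,0).$$
Each updated model is within $\gamma\max_{j\in C}|w_j-x|$ of $x$. Hence all of $C$ lies in $(c,0)$ after finitely many steps.

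Now the minimum $\ell$ over $A\cup C$ exceeds $c$, so (2) holds with $M=1/\rho$. By Lemma 2, all of $A\cup C$ can be brought to $\rho$ while $B$ stays at $-1$.

The resulting configuration is $-\rho$ times the initial one, with $A$ and $B$ exchanged. Definition 2 and the test problem are invariant under scaling, so the construction can be repeated. Two repetitions activate every worker and multiply the initial configuration by $\rho^2$.

(iii) Here $T(\rho)>\rho$ for every $\rho\ge1$. Let $s=\eta\sigma/2$, and proceed in three steps on the scalar test problem.

1. Activate the workers cyclically, with abstention and $\xi=0$, until $R\le s$.
2. Activate each worker once more with abstention. Since $|\gamma m|\le s$, errors with $|\eta\xi|\le2s$ can place $p$ workers at $-s$ and the rest at $s$.
3. With $\xi=0$, apply Lemma 2 scaled by $s$, with $\ell=M=1$. This gives $R=\rho s$.

Repeating these steps with $\rho\to\infty$ proves the claim. ∎

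**Remark 1.** For the largest step size, $\beta_1<1$ is equivalent to $p/N<1/\kappa$, and smaller steps only increase $\beta_1$. Thus the breakdown point of NNA is exactly $1/\kappa$ for $\kappa>3$, and no $1$-rejecting filter does better. By (iii), a $K$-rejecting filter fails whenever $2K/(\kappa-1)\le\varepsilon<1$.

**Remark 2.** Taking $r$ exact gradient steps per activation replaces $\gamma$ by $\gamma^r$ in (i) and (ii). For $p\le N/3$ and the largest step size, the threshold becomes $r>\operatorname{artanh}(p/N)/\operatorname{artanh}(1/\kappa)$. About $\kappa p/N$ local steps are therefore necessary and sufficient to restore convergence.

To compare with rounds, a second type of attack is needed. Let $v_1,\dots,v_h$ be unit vectors and let $\rho>1$. Suppose that, whenever $w_j\in\{v_j,\rho v_j\}$ for all $j$, the attackers can make $y_i=\rho v_i/\gamma$ for any $i$. Starting from $w_j=v_j$ in the test problem, they obtain $w_j=\rho v_j$ after one round or epoch. By scaling, they obtain $\rho^kv_j$ after $k$. We call this a *staged attack*. It needs no control or advance knowledge of the order.

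**Proposition 1.** If $4\gamma\varepsilon<1$, then Algorithm 1 tolerates $(N,p)$ in rounds. If $4\gamma\varepsilon>1$, $p\le N/3$ and $h$ is even, then it can be made to diverge in rounds and under every fair order.

*Proof.* Let $\Delta$ be the diameter of the honest models. By Lemma 1(b), $\|y_i-m\|\le2\varepsilon\Delta$. One round therefore gives
$$\Delta^+\le4\gamma\varepsilon\Delta+2\eta\sigma,\qquad\|m^+\|\le\gamma\|m\|+2\gamma\varepsilon\Delta+\eta\sigma .$$
This proves the first claim.

For the second, let half of the $v_j$ be $1$ and half be $-1$, and let $1<\rho<2$. By symmetry, consider $v_i=1$. If all the attackers send $z$ with $|z-w_i|<2$, the discarded models are $p$ negative honest ones. Hence $y_i=m+\varepsilon(z-u)$, where $u\in[-\rho,-1]$ is their mean.

As $\rho\downarrow1$, the interval of attainable $y_i$ tends to $(0,4\varepsilon)$, uniformly over the configurations. It contains $\rho/\gamma$ when $\rho$ is close to $1$, which gives a staged attack. ∎

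**Remark 3.** For $\kappa>3$, the breakdown point in rounds is thus $(\kappa+1)/(5\kappa-3)>1/5$. Removing the rounds costs a factor of about $\kappa/5$ for large $\kappa$.

### B. Scenario 2: the clocks are Poisson

Under Poisson clocks, each period of the order in Theorem 1(ii) occurs with a fixed positive probability. Hence all sufficiently high moments of $R_t$ can still be made unbounded. The second moment behaves better. To show this, we use a potential that exact averaging never increases, whichever worker is active.

**Theorem 2.** Suppose that $\eta\le1/(2L)$, $p<h$ and $\beta_2=\gamma a\sqrt\tau<1$. Then, under Poisson clocks and every attack, Algorithm 1 satisfies
$$\mathbb EQ_t\le\frac2{\eta\lambda}\big(1-\pi_{\min}\eta\lambda(1-\beta_2)\big)^tQ_0+\frac{4\tau\sigma^2}{\lambda^2(1-\beta_2)^2}.$$
The conditions on $p$ and $\beta_2$ hold whenever $p/N\le1/(7\tau+1)$.

*Proof.* Let $\psi(w)=\|w\|^2/2-\eta F(w)$. It is $\frac12$-strongly convex and $\gamma$-smooth, and $\nabla\psi=G$. Define
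$$D(x,w)=\psi^*(x)+\psi(w)-\langle x,w\rangle .$$
As a function of $x$, $D$ is $1/\gamma$-strongly convex and has minimum $0$ at $G(w)$. Moreover, $D(G(y),w)=\psi(w)-\psi(y)-\langle\nabla\psi(y),w-y\rangle$. Therefore
$$D(x,w)\ge\frac{\|x-G(w)\|^2}{2\gamma},\qquad D(G(y),w)\le\frac\gamma2\|y-w\|^2.\tag{3}$$

Let $\mathcal D=\sum_iD(w_i,m)$, and take the potential
$$\Phi=\sum_i\psi^*(w_i)-\frac h2\|m\|^2=\mathcal D+h\eta F(m).$$
By (3) and $\|\nabla F(m)\|^2\ge2\lambda F(m)$,
$$2\gamma\mathcal D\ge S+h\eta^2\|\nabla F(m)\|^2\ge S+2h\eta^2\lambda F(m).$$
It follows that
$$S\le2\gamma\mathcal D,\qquad\Phi\le\Big(1+\frac\gamma{\eta\lambda}\Big)\mathcal D=\frac{\mathcal D}{\eta\lambda}.\tag{4}$$
Also, $hQ=S+h\|m\|^2$, $F(m)\ge\lambda\|m\|^2/2$ and $\psi^*(x)\le\|x\|^2$. Hence
$$\frac{\eta\lambda}2hQ\le\Phi\le hQ.\tag{5}$$

If worker $i$ is activated, its new model can be written as $G(\tilde y_i)$ with $\|\tilde y_i-y_i\|\le2\eta\sigma$, because $G^{-1}$ is $2$-Lipschitz. By concavity of $-\|m\|^2$ and by (3), the new potential satisfies
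$$\Phi^+-\Phi\le D(G(\tilde y_i),m)-D(w_i,m)\le\frac\gamma2\|\tilde y_i-m\|^2-D(w_i,m).$$
For any choice of messages and errors, Lemma 1(c) and (1) give
$$\sum_i\|\tilde y_i-m\|^2\le\big(a\sqrt S+2\sqrt h\,\eta\sigma\big)^2\le\frac{a^2S}{\beta_2}+\frac{4h\eta^2\sigma^2}{1-\beta_2}.$$
Now average over the active worker, and use (4) and $\pi_{\max}\gamma^2a^2=\pi_{\min}\beta_2^2$. Conditionally on the past,
$$\begin{aligned}\mathbb E\Phi^+&\le\Phi-\pi_{\min}(1-\beta_2)\mathcal D+\frac{2\pi_{\max}h\eta^2\sigma^2}{1-\beta_2}\\&\le\big(1-\pi_{\min}\eta\lambda(1-\beta_2)\big)\Phi+\frac{2\pi_{\max}h\eta^2\sigma^2}{1-\beta_2}.\end{aligned}$$
Iterating and applying (5) proves the bound.

Finally, $p/N\le1/(7\tau+1)$ means $\varepsilon\le1/(7\tau)$, and then $a^2\tau\le(1+\sqrt{15/7})^2/7<1$. ∎

The dependence on $\tau$ cannot be improved beyond a constant factor.

**Theorem 3.** Suppose that
$$\max\{20\eta\lambda,\ 2\cdot10^4/\tau\}\le\varepsilon\le1/25 .$$
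In the scalar test problem, let $p$ slow honest workers have rate $1/\tau$ and start at $0$. Let the other honest workers be fast, with rate $1$, and start at $1$. Put $W=192/\varepsilon$ and $k=\lfloor p/8\rfloor+1$. Then there is an attack on Algorithm 1 such that, for every $j\ge1$,
$$\Pr\big[R\ge5^j\text{ at time }jW\big]\ge(1-2\cdot4^{-k})^j .$$
Under this attack, $\sup_t\mathbb EQ_t=\infty$.

*Proof.* Let $n=h-p$, $\theta=\varepsilon/16$ and $q=\lceil3p/4\rceil$. Let $\mu$ be the mean of the fast models. Call a configuration *good* if $\mu>0$, all honest models lie in $[0,(1+\theta)\mu]$, and at least $q$ slow models are at most $\mu/4$.

*The attack.* Suppose that the configuration is good and that a fast worker with $w_i\ge0.9\mu$ is activated. Then $q$ attackers send a value $z\in[w_i,1.5\mu]$, and the others send distant values.

The $q$ smallest honest models are at distance at least $0.65\mu$ from $w_i$. The value $z$ and all honest models above $w_i$ are within $0.6\mu$. Hence $y_i$ is the mean of $q$ copies of $z$ and the $h-q$ largest honest models.

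At $z=w_i$, we have $\gamma y_i\le(1+\theta)\mu$. The $h-q$ largest honest models sum to at least $n\mu$, so at $z=1.5\mu$,
$$\gamma y_i\ge\Big(1-\frac\varepsilon{20}\Big)\Big(1-\varepsilon+\frac98\varepsilon\Big)\mu\ge(1+\theta)\mu .$$
The attackers choose $z$ so that the new model equals $(1+\theta)\mu$. In all other cases they abstain.

*Growth of $\mu$.* In a good configuration, abstention produces a model in $[(1-1.05\varepsilon)\mu,(1+\theta)\mu]$. This is within $0.05\mu$ of $(1+\theta)\mu$. Thus every activated fast worker covers at least half of its distance to $(1+\theta)\mu$. In particular, $\mu$ does not decrease, and all models remain in $[0,(1+\theta)\mu]$.

A tick of fast worker $i$ multiplies $\mu$ by $1+r_i$, where
$$0\le r_i\le\frac2n,\qquad\sum_{i\text{ fast}}r_i\ge\sum_{i\text{ fast}}\frac{(1+\theta)\mu-w_i}{2n\mu}=\frac\theta2 .$$
With $s=n/2\ge1$, we have $(1+r_i)^{-s}\le(1+sr_i)^{-1}\le1-sr_i/2$. Hence $\mu^{-s}e^{s\theta x/4}$ is a supermartingale in the time $x$ while the configuration is good.

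*Phases.* Divide time into phases of length $W=12/\theta$. Call a phase *prepared* if it starts in a good configuration with at least $7p/8$ slow models at most $\mu/4$. The first phase is prepared.

The number of slow ticks in a phase is Poisson with mean $pW/\tau\le0.077k$. It is therefore at least $k$ with probability at most $(0.077e)^k\le4^{-k}$.

In a prepared phase, condition on the slow clocks, and suppose that they tick fewer than $k$ times, that is, at most $p/8$ times. The configuration then stays good, and the conditioning does not affect the fast clocks. By Markov's inequality, $\mu$ fails to grow by a factor of $5$ with probability at most $(5e^{-3})^s\le4^{-k}$.

If neither failure occurs, at least $7p/8$ slow workers have not moved. Their models are at most $(1+\theta)\mu_{\rm start}\le\mu_{\rm end}/4$, so the next phase is prepared. Induction proves the probability bound.

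In particular, $\mathbb ER\ge(5/2)^j$ at time $jW$. The attack depends only on the configuration and the active worker, so the sequence $(R_t)$ is independent of the tick times. The expectation at time $jW$ is thus an average of the $\mathbb ER_t$. These are unbounded, and so are the $\mathbb EQ_t\ge(\mathbb ER_t)^2/h$. ∎

**Remark 4.** By Theorems 1(i) and 2, the breakdown point for rate ratios up to $\tau$ is at least $\max\{1/\kappa,1/(7\tau+1)\}$. Since $\eta\lambda\le2/\kappa$, Theorem 3 bounds it by $\max\{40/\kappa,\,2\cdot10^4/\tau\}$ whenever this is below $1/25$. It is therefore $\Theta(1/\kappa+1/\tau)$. For large $p$, the attack succeeds with high probability for a number of phases exponential in $p$.

### C. Scenario 3: the number of attackers is arbitrary

The factor $\Lambda$ in Lemma 1(d) is below $1+\sqrt2$ however large $p$ is. A sufficiently strong gradient step can therefore absorb any number of attackers.

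**Theorem 4.** Let $\beta_3=\gamma\Lambda$.

(i) If $\beta_3<1$, then for every $p$, under Poisson clocks and every attack, Algorithm 1 satisfies
$$\mathbb EQ_t\le\tau\big(1-\pi_{\min}(1-\beta_3)\big)^tQ_0+\frac{\tau\eta^2\sigma^2}{(1-\beta_3)^2}.$$

(ii) If $\beta_3>1$, $p\ge h-1$ and $d\ge h-1$, then it can be made to diverge under every fair order, and hence almost surely under Poisson clocks.

*Proof.* (i) Let $w_i^+$ be the model that worker $i$ obtains if it is activated next. By Lemma 1(d) and (1),
$$\sum_i\|w_i^+\|^2\le h\big(\beta_3\sqrt Q+\eta\sigma\big)^2\le\beta_3hQ+\frac{h\eta^2\sigma^2}{1-\beta_3}.$$
Let $V=\sum_i\|w_i\|^2/\pi_i$. Conditionally on the past,
$$\mathbb EV^+-V=\sum_i\big(\mathbb E\|w_i^+\|^2-\|w_i\|^2\big)\le-(1-\beta_3)hQ+\frac{h\eta^2\sigma^2}{1-\beta_3}.$$
The claim follows by iteration, since $\pi_{\min}V\le hQ\le\pi_{\max}V$.

(ii) Let $v_1,\dots,v_h$ be the unit vertices of a regular simplex, so that $\langle v_i,v_j\rangle=-1/(h-1)$ for $i\ne j$. Choose $1<\rho<\beta_3$. If $w_j\in\{v_j,\rho v_j\}$ for all $j$, then distinct honest models are at distance at least $\sqrt{2h/(h-1)}$.

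Let $h-1$ attackers send a point $z$ strictly within that distance of $w_i$, and let the others send distant points. Then $y_i=w_i+\frac{h-1}h(z-w_i)$. This can be any point of the open ball of radius $\Lambda-1$ around $w_i$.

The point $\rho v_i/\gamma$ is at distance at most $\rho/\gamma-1<\Lambda-1$ from $w_i$. Hence a staged attack exists. ∎

**Remark 5.** For the largest step size, $\beta_3<1$ is equivalent to $\kappa<1+\sqrt{2h/(h-1)}$. The right side decreases strictly to $1+\sqrt2$ as $h$ grows. Under Poisson clocks, Algorithm 1 therefore tolerates all pairs $(N,p)$ if and only if $\kappa\le1+\sqrt2$.

## V. Numerical Results

The table evaluates the thresholds for the network used in [1], which has $N=50$. The entries are computed from the formulas above, and no simulations are involved. "Sharp" means that an attack exists for every step size once $\kappa$ exceeds the listed threshold.

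| $p$ | Timing | Tolerated $\kappa$ | Source |
|---|---|---|---|
| 5 | Rounds | All | Proposition 1 |
| 5 | Poisson, $\tau\le1.59$ | All | Theorem 2 |
| 5 | Arbitrary order | Below $10$, sharp | Theorem 1 |
| 25 | Poisson, any $\tau$ | Below $1+\sqrt{25/12}\approx2.44$, sharp | Theorem 4 |
| 45 | Poisson, any $\tau$ | Below $1+\sqrt{5/2}\approx2.58$, sharp | Theorem 4 |

With the clocks of [1], the case $p=5$ is thus safe against every attack. For $p=25$ and $p=45$, such a guarantee exists only for very well conditioned losses.

## VI. Related Works

The closest works are [1]–[3]. The algorithm and the Poisson model come from [1]. In [2], messages may be delayed arbitrarily, but each worker waits for $N-p$ models of its current round and keeps $N-2p$ of them. The analysis in [3] covers general graphs and is also based on rounds. Neither includes the stale models used in Theorems 1 and 3, nor a Byzantine majority. On the other hand, both treat nonconvex losses and bound the effect of gradient noise more finely than is done here.

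The pairing of accepted and discarded models in Lemma 1(b) is standard. The bound in Lemma 1(c) is known with $8\varepsilon$ in place of $a^2$ [3], [9], which yields the fraction $1/9$. Here $a^2=(4+O(\varepsilon))\varepsilon$. The leading constant is optimal, since two clusters of sizes $p$ and $h-p$ allow ratios approaching $4\varepsilon/(1-\varepsilon)$.

Conditions involving $\kappa$ have appeared in synchronous settings. With a trusted server, [10] shows that $p/h\le1/(3\kappa)$ suffices for a related distance filter. In [11], convergence is derived by balancing the expansion of a filter against the contraction of the gradient step. Theorem 1(i) combines this idea with the classical maximum norm argument for asynchronous iterations [12]. The new part of Theorem 1 is that this simple condition is also necessary, for a whole class of filters. Its linear analogue is the theorem of Chazan and Miranker [13].

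Asynchronous updates are known to help attackers in scalar resilient consensus, where they raise the required graph robustness [14]. Asynchronous nearest neighbor dynamics without attackers or gradients are studied in [15], and asynchronous Byzantine SGD with a server in [16]. The potential in Theorem 2 has the form of the dual objective in difference-of-convex optimization [17].

## VII. Conclusions and Future Works

The constant tolerance of nearest neighbor averaging depends on the honest workers keeping pace with each other. It is of order $1/\kappa+1/\tau$ under Poisson clocks, and it falls to exactly $1/\kappa$ under an arbitrary order when $\kappa>3$. Under Poisson clocks, any number of attackers is tolerated exactly when $\kappa\le1+\sqrt2$.

Several questions remain open. For equal rates and $\kappa\to\infty$, the breakdown point is only located between $1/8$ and $1/5$. Its exact value under an arbitrary order is not determined for $2<\kappa\le3$. Finally, clipping and trimmed means are not rejecting filters, so their tolerance without rounds requires a separate analysis.
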